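\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[1]{\langle#1\rangle}
\newcommand{\D}[2]{D(#1\,\|\,#2)}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cv}{\mathrm{cv}}
\DeclareMathOperator{\tr}{tr}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\begin{document}
\title{Exact regret and length-free oracle bounds for hold-out selection of Gaussian Graphical Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\IEEEtitleabstractindextext{%
\begin{abstract}
Gaussian Graphical Models (GGM) are commonly chosen by fitting $M$ candidate graphs and comparing their likelihoods on $n$ held-out observations. The bounds of \cite{lartigue} on the expected Kullback--Leibler regret of this rule grow with the dimension and are inversely proportional to a tiny regularisation constant. We prove a non-asymptotic bound free of both. Its leading term is $\Delta(\alpha,r+\alpha)$, where $\alpha=(\log M)/n$, $r$ is the loss of the best candidate, and $\Delta$ is an explicit function. For nested graphs we also remove $M$: once $n$ exceeds a constant multiple of $1+r$, the expected regret is $O(1/n+(1+r)\sqrt{r/n})$, however long the path. For general families, we show that $\Delta(\alpha,r+\alpha)$ is the exact worst-case regret of the rule as $M\to\infty$ with $\alpha$ bounded. In the same limit, the minimax regret over all selection rules is exactly $\Delta(\alpha,r)$, and we construct a rule that attains it. The ratio between the two can be arbitrarily large.
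\end{abstract}}
\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}
\IEEEPARstart{G}{aussian} Graphical Models represent conditional independence by the zeros of an inverse covariance matrix \cite{dempster}. With many variables and few observations, a search through all graphs is out of reach. Practical methods, such as GGMselect \cite{giraud}, therefore build a family of plausible graphs and then choose one member.

Lartigue et al.\ \cite{lartigue} build this family by adding one edge at a time. They keep the graph whose fitted matrix has the lowest Cross Validated Cross Entropy (CVCE), that is, the highest likelihood on a validation sample. Their main theoretical result bounds the regret, which is the excess Kullback--Leibler (KL) loss of the chosen matrix over the best one in the family. With $p$ vertices and $n$ validation points, they bound the expected regret by each of
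\begin{equation}\label{eq:old}
\frac{\Sigma_\infty}{\lambda\sqrt2}\,\frac{p\,(p+2\E d_{\max})^{1/2}}{\sqrt n}
\qquad\text{and}\qquad
c\,\frac{\lambda_{\max}(\Sigma)}{\lambda}\,p\Big(\sqrt{\frac pn}\vee\frac pn\Big).
\end{equation}
Here $\Sigma$ is the true covariance, $\Sigma_\infty=\max_{i,j}|\Sigma_{ij}|$, $d_{\max}$ counts the edges used by the family, and $\lambda$ is a ridge constant, typically between $10^{-7}$ and $10^{-4}$. In the dimensions of their brain imaging study ($p=343$, $n\le74$), the first bound exceeds $5\cdot10^6\,\Sigma_\infty$.

In this paper, we determine what the regret really depends on. First, we bound it in probability and in expectation using only $n$, the number $M$ of candidates and the loss $r$ of the best one. Second, we show that for nested graphs, the families produced in \cite{lartigue}, $\log M$ can be replaced by $1+r$. Third, we solve the selection problem for general families with exact constants. We compute the worst-case regret of CVCE and the minimax regret, and we give an algorithm attaining the latter. These formulas cover the low sample size regime where $\log M$ is comparable to $n$, in which the KL divergence is far from quadratic.

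\section{Graph selection within GGM}

\subsection{Gaussian models and Cross Entropy}
We write $\ip{A,B}=\tr(A^TB)$, and $\norm{\cdot}_F$, $\norm{\cdot}_2$ for the Frobenius and spectral norms. For $B\succ0$, let $f_B$ be the density of $\N(0,B)$ on $\mathbb R^p$. Up to a constant, the Cross Entropy is $H(A,B)=\frac12(\ip{A,B^{-1}}+\log\det B)$. The KL divergence between $\N(0,A)$ and $\N(0,B)$ is
\[
\D AB=H(A,B)-H(A,A)=\tr\varphi(B^{-1/2}AB^{-1/2})=\tr\varphi(A^{1/2}B^{-1}A^{1/2}),
\qquad \varphi(x):=\tfrac12(x-1-\log x).
\]
It is invariant under linear changes of variables.

\subsection{Description of earlier guarantees}
The closest result is \eqref{eq:old}. The companion bounds in probability of \cite{lartigue} involve the Frobenius deviation of a Wishart matrix and the largest norm of a candidate, so they also grow with $p$. For exponentially weighted averages of the same candidates, the remainder in \cite{liu} is at least linear in $p$ and assumes that $\Sigma$ is sparse. Exact recovery of the graph is a separate question, for which cross-validation can fail \cite{lyu}.

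The general oracle inequalities of \cite{vdl} for likelihood cross-validation, and of \cite{butucea} for log-linear aggregation, need bounded log-densities and do not cover Gaussian candidates. Progressive mixtures need no such condition and have expected regret at most $(\log M)/(n+1)$ \cite{yang,catoni}. Guarantees in probability for arbitrary densities were obtained recently in \cite{compton}. These estimators are mixtures, hence in general neither Gaussian nor attached to a graph. As noted in \cite{compton}, rules that return one candidate admit no guarantee for arbitrary densities. Under quadratic losses, such rules have worst-case regret of order $\sqrt{(\log M)/n}$, and empirical risk minimisation attains this order \cite{rt,bellec}. Optimal approximation factors in total variation are studied in \cite{bkm}.

We use two existing ideas. One is the dimension-free comparison of Gaussian KL divergences of \cite{zhang,xiao}, recalled in Lemma~\ref{lem:matrix}. The other is that an ordered family can be tuned at a cost independent of its size, as is known for linear smoothers in Gaussian regression \cite{kneip,by}. Graph constrained estimators are not linear, and the Pythagorean identity of information geometry \cite{csiszar} takes the place of linearity.

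\subsection{Graph constrained candidates}
An exploration sample provides an empirical covariance $S_{expl}$ and graphs $\G_1,\dots,\G_M$, with $M\ge2$. The candidate $\Sigma_j$ is the Maximum Likelihood Estimator (MLE) of \cite{lartigue}. It minimises $H(S_{expl}+\lambda I,\cdot)$ among the matrices whose inverse is supported on the diagonal and the edges of $\G_j$. On these entries, $\Sigma_j$ coincides with $S_{expl}+\lambda I$ \cite{dempster}. We put $K_j=\Sigma_j^{-1}$.

The validation sample consists of $n$ i.i.d.\ vectors $X_i\sim\N(0,\Sigma)$, with $\Sigma\succ0$, independent of the candidates. Let $S=\frac1n\sum_iX_iX_i^T$. A \emph{selection rule} is a possibly randomised choice of an index, based on the candidates and the validation sample. The CVCE rule returns any minimiser of $j\mapsto H(S,\Sigma_j)$, which we denote by $\cv$.

\subsection{A calibrated selection algorithm}
The new rule maintains a reference covariance $\Gamma$ and a weight for each candidate. A weight grows when moving from $\Gamma$ towards its candidate improves the likelihood, as in Bayesian mixing \cite{yang,catoni}. A small test sample checks that $\Gamma$ is accurate in the directions of the heavy candidates, and $\Gamma$ is corrected otherwise. This test-and-correct loop is in the spirit of \cite{hkrr}.

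The parameters are $\eps\in(0,\frac1{10}]$, $\eta>0$ and integers $q,Q$. With $\alpha=(\log M)/n$, set
\[
a=(1+20\eps)\alpha,\quad s=\eta\sqrt\alpha,\quad n_0=\lfloor\eps n\rfloor,\quad T=\lceil Q/\eps\rceil,\quad m=\lfloor(n-3n_0)/T\rfloor,\quad N=\lceil\log M\rceil .
\]
A reference $\Gamma$ determines the following objects.
\begin{itemize}
\item The \emph{nearest candidate} $k(\Gamma)$ minimises $\D\Gamma{\Sigma_k}$. Let $A=\Gamma^{1/2}K_{k(\Gamma)}\Gamma^{1/2}-I$.
\item The \emph{probe} of $j$ is $\Gamma_j=((1-\beta_j)\Gamma^{-1}+\beta_jK_j)^{-1}$, where $\beta_j$ is the largest number in $[0,1]$ for which $\D{\Gamma_j}\Gamma\le a$. Let $B_j=\Gamma^{-1/2}\Gamma_j\Gamma^{-1/2}-I$.
\item The set $\mathcal Z_j$ of \emph{test directions} consists of $\pm A/\norm A_F$, $\pm B_j/\norm{B_j}_F$ (with $0/0=0$), and $\pm\frac12(v_iv_l^T+v_lv_i^T)$ for $i,l\le\min(q,p)$. Here $(v_i)$ is an orthonormal eigenbasis of $B_j$, sorted by decreasing modulus of the eigenvalues.
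\end{itemize}
The procedure is given in Fig.~\ref{algo}.

\begin{figure}[ht]
\hrule\smallskip
\begin{enumerate}
\item Split the validation sample into a \emph{pilot}, a \emph{test} and a \emph{final} part of size $n_0$ each, and a \emph{main} part. Cut the test part into $Q$ blocks of size $\lfloor n_0/Q\rfloor$, with empirical covariances $S^{(1)},\dots,S^{(Q)}$. Cut the main part into $T$ batches of size $m$.
\item Let $\Gamma$ be the CVCE choice on the pilot part. Start a shortlist with the CVCE choice on the main part. Set $\ell=1$ and $\omega_j=1$ for all $j$.
\item For each batch in turn, as long as $\ell\le Q$, play the following round.
\begin{enumerate}
\item Compute $\omega'_j=\omega_j\prod_{i\in\text{batch}}f_{\Gamma_j}(X_i)/f_\Gamma(X_i)$, and draw $N$ independent indices with probabilities proportional to $\omega'$. Let $\widehat E=\Gamma^{-1/2}S^{(\ell)}\Gamma^{-1/2}-I$.
\item If $\ip{\widehat E,Z}\le3s$ for every drawn $j$ and every $Z\in\mathcal Z_j$, \emph{accept}: set $\omega=\omega'$ and add $k(\Gamma)$ to the shortlist.
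\item Otherwise \emph{reject}: take a violating $Z$, replace $\Gamma^{-1}$ by $\Gamma^{-1/2}(I-sZ)\Gamma^{-1/2}$, keep $\omega$, and increase $\ell$ by one.
\end{enumerate}
\item Return the CVCE choice within the shortlist, computed on the final part.
\end{enumerate}
\smallskip\hrule
\caption{Calibrated selection. The output is one of the $M$ candidates.}\label{algo}
\end{figure}

\section{Oracle bounds on the selection rules}
This Section states the upper bounds. All proofs are in Section~\ref{sec:proofs}.

\subsection{Framework}
All probabilities and expectations are conditional on the exploration step. Let
\[
R_j=\D\Sigma{\Sigma_j},\qquad r=\min_jR_j,\qquad \alpha=\frac{\log M}{n},
\]
and let $*$ be an index with $R_*=r$. The regret of an index $j$ is $R_j-r=H(\Sigma,\Sigma_j)-H(\Sigma,\Sigma_*)$, the same quantity as in \cite{lartigue}. For $a\ge0$, let $u(a)\le1\le w(a)$ be the solutions of $\varphi(x)=a$, and define
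\[
\Delta(a,b):=\frac{\big(1-u(a)\big)\big(w(b)-u(a)\big)}{2u(a)} .
\]
This function is nondecreasing in both arguments. For $a\le\bar a$ and all $b\ge0$,
\begin{equation}\label{eq:order}
\Delta(a,b)\asymp a+\sqrt a\,(\sqrt b+b),
\end{equation}
with constants depending only on $\bar a$.

\subsection{Control for an arbitrary family}
\begin{proposition}\label{prop:cv}
Let the candidates be any positive definite matrices, and let $M\ge2$ be any real upper bound on their number. Put $\nu=\min(n,\log M)$. For every $x>0$, with probability at least $1-2e^{-x}$, both of the following hold:
\begin{align}
R_\cv&\le\varphi\Big(\frac{w(r+\alpha)\,w(x/n)}{u(\alpha+x/n)}\Big),\label{eq:cv1}\\
R_\cv-r&\le e^{2x/n}\big(1+\sqrt{x/\nu}\big)^5\,\Delta(\alpha,r+\alpha).\label{eq:cv2}
\end{align}
If $n\ge3$, then for an absolute constant $C$,
\begin{equation}\label{eq:cv3}
\E[R_\cv-r]\le\big(1+C/\sqrt\nu\big)\,\Delta(\alpha,r+\alpha).
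\end{equation}
\end{proposition}
When $\log M\le n$, the expected regret is thus $O(\alpha+\sqrt\alpha(\sqrt r+r))$. The quantities $p$, $\lambda$, $d_{\max}$ and the scale of $\Sigma$ have disappeared, and the other candidates may be arbitrarily poor. Unlike \eqref{eq:old}, the bound involves $r$. Section~\ref{sec:lower} shows that a dimension-free bound must do so, and that the leading constant $1$ in \eqref{eq:cv3} cannot be lowered.

\subsection{Control along a nested path}
For nested graphs, the size of the family also becomes irrelevant.
\begin{proposition}\label{prop:nested}
There are absolute constants $C_0,C$ such that the following holds. Let the candidates be the MLEs of $\G_1\subset\dots\subset\G_M$, and assume $n\ge C_0(1+r)$. For $0<x\le n$, with probability at least $1-5e^{-x}$,
\begin{equation}\label{eq:nest1}
R_\cv-r\le C\Big(\frac{1+r+x}{n}+(\sqrt r+r)\sqrt{\frac{1+r+x}{n}}\Big).
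\end{equation}
Moreover,
\begin{equation}\label{eq:nest2}
\E[R_\cv-r]\le C\Big(\frac1n+(1+r)\sqrt{\frac rn}\Big).
\end{equation}
\end{proposition}
In particular $\E R_\cv=O(r+1/n)$, and $\E R_\cv/r\to1$ whenever $nr\to\infty$ and $r/n\to0$, with no condition on $M$ or $p$. When $r=O(1/n)$, the regret is $O(1/n)$. On long paths this is smaller even than the $(\log M)/n$ guarantee of mixtures.

\medskip\noindent\textbf{Remark.} Like the analysis in \cite{lartigue}, ours takes the family to be independent of the validation sample, whereas the algorithm of \cite{lartigue} computes its initial graph from all the data. If that graph belongs to a set of $N_0$ graphs fixed in advance, a union bound over the $N_0$ possible paths gives the same bounds in probability, with $x+\log N_0$ in place of $x$ on the right-hand sides.

\subsection{Control of the calibrated algorithm}
\begin{proposition}\label{prop:opt}
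Fix $\bar\alpha>0$ and $\eps\in(0,\frac1{10}]$. There are parameters $\eta,q,Q$ and constants $M_0,c>0$, all depending only on $(\eps,\bar\alpha)$, with the following property. Let $M\ge M_0$ and $\alpha\le\bar\alpha$. For every $p$, every $\Sigma$ and all positive definite candidates, the output $\hat\jmath$ of Fig.~\ref{algo} satisfies
\[
R_{\hat\jmath}-r\le(1+C\eps)\,\Delta(\alpha,r)
\]
with probability at least $1-M^{-c}$, and also in expectation. The constant $C$ depends only on $\bar\alpha$.
\end{proposition}
The algorithm does not use the value of $r$.

\section{Worst-case families of graphs}\label{sec:lower}
We now show that Propositions~\ref{prop:cv} and~\ref{prop:opt} are sharp, even when the candidates must be graph constrained MLEs computed from a single matrix.

\subsection{Lower bounds}
\begin{proposition}\label{prop:lower}
Let $r\ge0$, $\lambda>0$, $\eps\in(0,1)$, $\alpha\le\bar\alpha$ and $a=(1-\eps)\alpha$. Put $\delta=C/(\eps^2\log M)$, where $C$ depends only on $\bar\alpha$. For each statement below, there are a dimension $p$, a matrix $S_{expl}\succ0$ and $M$ graphs for which it holds.
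\begin{enumerate}
\item[(a)] For every selection rule, there is a $\Sigma$ with oracle loss $r$ under which the regret is at least $\Delta(a,r)$ with probability at least $1-\delta$.
\item[(b)] There is a $\Sigma$ with oracle loss $r$ under which $R_\cv-r\ge\Delta(a,r+a)$ with probability at least $1-\delta$.
\end{enumerate}
\end{proposition}

\subsection{Comparison of CVCE with the best selection rule}
Let $e_\cv(n,M,r)$ be the supremum of the expected regret of CVCE over all dimensions, all families of $M$ graph constrained MLEs, and all $\Sigma$ with oracle loss $r$. Let $e_{\rm opt}(n,M,r)$ be the infimum of the same supremum over all selection rules. Combining Propositions~\ref{prop:cv}, \ref{prop:opt} and~\ref{prop:lower} with the scaling bound \eqref{eq:scale} below, and letting $\eps\to0$, gives the following.
\begin{corollary}
Fix $\bar\alpha>0$. As $M\to\infty$, uniformly over $r\ge0$ and $n\ge(\log M)/\bar\alpha$,
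\[
\boxed{\;e_\cv(n,M,r)\sim\Delta(\alpha,r+\alpha),\qquad e_{\rm opt}(n,M,r)\sim\Delta(\alpha,r).\;}
\]
\end{corollary}
Thus CVCE pays the regret that an optimal rule would pay if the oracle loss were larger by $\alpha$. When $r/\alpha\to\infty$ the two are equivalent. As $r\to\infty$, both rules have worst-case loss equivalent to $r/u(\alpha)$, so $1/u(\alpha)$ is the optimal approximation factor. When the family contains the truth, the ratio of the two regrets is
\[
\frac{\Delta(\alpha,\alpha)}{\Delta(\alpha,0)}=\frac{w(\alpha)-u(\alpha)}{1-u(\alpha)}\ge1+2\alpha .
\]
It is about $2.5$ for $\alpha=0.1$ and $4.7$ for $\alpha=1$. Hence CVCE is not minimax up to any universal constant.

\section{Conclusion}
The regret of hold-out likelihood selection in GGM is controlled by the oracle loss and by $(\log M)/n$, with no separate role for the dimension or the regularisation. Along nested paths, the number of graphs drops out as well. For general families, we obtained the exact worst-case regret of this rule and the exact minimax regret.

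These results have limits. The lower bounds use a worst-case exploration matrix and graphs that are not nested, and we do not claim that the factor $1+r$ in \eqref{eq:nest2} is optimal. The threshold $M_0$ in Proposition~\ref{prop:opt} is very large, so a practical version of the calibrated algorithm remains to be designed.

\section{Proofs of the main results}\label{sec:proofs}

\subsection{Basic calculus for Gaussian divergences}
Put $V=1-u$, $W=w-1$ and $U=1/u-1$, so that $\Delta(a,b)=\frac12U(a)(V(a)+W(b))$. Direct substitution gives
\begin{equation}\label{eq:ident}
\varphi(xy)=\varphi(x)+\varphi(y)+\tfrac12(x-1)(y-1),\qquad
\varphi\Big(\frac{w(b)}{u(a)}\Big)=b-a+\Delta(a,b),\qquad
\frac1{u(a)}=e^{2a+V(a)}\le e^{1+2a}.
\end{equation}
We also have
\begin{equation}\label{eq:int}
2\varphi(x)=(x-1)^2\int_0^1\frac{t\,dt}{1-t+tx},\qquad 2\varphi(e^y)=y^2\int_0^1(1-t)e^{ty}\,dt .
\end{equation}
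These formulas show that, on $(0,\infty)$,
\begin{equation}\label{eq:mono}
\frac{(x-1)^2}{\varphi(x)}\ \text{increases},\qquad
\frac{(1/x-1)^2}{\varphi(x)}\ \text{and}\ \frac{\varphi(1/x)}{\varphi(x)}\ \text{decrease}.
\end{equation}
The values of the three ratios at $x=1$ are $4$, $4$ and $1$.

\begin{lemma}\label{lem:scalar}
$V$ and $W$ are increasing, concave and vanish at $0$. The ratios $W(a)/\sqrt a$ and $U(a)/\sqrt a$ increase. We have
\[
V(a)\le2\sqrt a\le W(a)\le U(a),\qquad 2a\le W(a)\le2\sqrt a+2a,\qquad \Delta(a,b)\ge2a,
\]
and \eqref{eq:order} holds. For $t\ge1$,
\begin{equation}\label{eq:scale}
U(ta)\le te^{2(t-1)a}U(a),\qquad \Delta(ta,tb)\le t^2e^{2(t-1)a}\Delta(a,b),\qquad \Delta(a/t,b)\le\Delta(a,b)/\sqrt t .
\end{equation}
\end{lemma}
\begin{IEEEproof}
$V$ and $W$ are inverses of increasing convex functions vanishing at $0$. From \eqref{eq:mono} we get the monotonicity of the two ratios, $V\le2\sqrt a\le W$, and $\varphi(1/u(a))\ge a$. The last inequality gives $W\le U$ and $\Delta(a,0)=a+\varphi(1/u(a))\ge2a$. Next, $2a=W-\log w\le W$. Applying $\log(1+y+y^2/2)\le y$ with $y=2\sqrt a$ gives $W\le2\sqrt a+2a$. These bounds and $U(a)\le U(\bar a)\sqrt{a/\bar a}$ imply \eqref{eq:order}.

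Differentiating $\varphi(u(a))=a$ gives $u'=-2u/V$ and $(\log U)'=2/V^2$. By \eqref{eq:int}, $a\le V^2/(4(1-V))$. Hence $2/V^2-2\le(1+V)/(2a)\le1/a$. Integration from $a$ to $ta$ proves the first bound in \eqref{eq:scale}. The second follows by concavity of $V$ and $W$, and the third by monotonicity of $U(a)/\sqrt a$.
\end{IEEEproof}

Expanding the definition of $D$ gives the three-point identity
\begin{equation}\label{eq:three}
\D AB=\D A\Gamma+\D\Gamma B+\tfrac12\ip{A-\Gamma,B^{-1}-\Gamma^{-1}} .
\end{equation}
The divergence comparisons in the next lemma follow from \cite{zhang,xiao}. We include a short proof for centred Gaussians.

\begin{lemma}\label{lem:matrix}
If $P\succ0$ and $\tr\varphi(P)\le a$, then $\norm{P-I}_F\le W(a)$, $\norm{P^{-1}-I}_F\le U(a)$ and $\tr\varphi(P^{-1})\le\varphi(1/u(a))$. If $\D\Gamma B\le b$, then
\begin{align}
\D\Gamma A\le a&\ \Longrightarrow\ \D AB\le\varphi\big(w(b)/u(a)\big),\label{eq:fork}\\
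\D A\Gamma\le a&\ \Longrightarrow\ \D AB\le\varphi\big(w(a)w(b)\big).\label{eq:chain}
\end{align}
\end{lemma}
\begin{IEEEproof}
We may assume $a>0$. Each eigenvalue $x$ of $P$ lies in $[u(a),w(a)]$. By \eqref{eq:mono}, the numbers $(x-1)^2$, $(1/x-1)^2$ and $\varphi(1/x)$ are at most $\varphi(x)/a$ times $W(a)^2$, $U(a)^2$ and $\varphi(1/u(a))$ respectively. Summing proves the first claim.

For the rest, change variables so that $\Gamma=I$. Under the hypothesis of \eqref{eq:fork}, identity \eqref{eq:three} and Cauchy--Schwarz give $\D AB\le\varphi(1/u(a))+b+\frac12U(a)W(b)$. Under that of \eqref{eq:chain}, they give $\D AB\le a+b+\frac12W(a)W(b)$. Conclude with \eqref{eq:ident}.
\end{IEEEproof}

\subsection{A preliminary deviation result}
We use Chernoff's bound in the following geometric form.
\begin{lemma}\label{lem:tilt}
Let $S$ be the empirical covariance of $m$ observations from $\N(0,\Sigma)$, let $A$ be symmetric and let $a>0$. There is a deterministic $\Gamma\succ0$ with
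\[
\D\Gamma\Sigma\le a\qquad\text{and}\qquad\P\big(\ip{S-\Gamma,A}<0\big)\le e^{-ma}.
\]
Consequently, for each choice of sign,
\begin{equation}\label{eq:dev}
\P\big(\pm\ip{S-\Sigma,A}>W(a)\norm{\Sigma^{1/2}A\Sigma^{1/2}}_F\big)\le e^{-ma}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
Assume $A\ne0$, the other case being trivial. Let $\Gamma=(\Sigma^{-1}+tA)^{-1}$, and let $t$ increase from $0$ while this matrix is positive definite. At the end of this range, some eigenvalue of $\Gamma$ tends to $0$ or to $\infty$. So some $t>0$ gives $\D\Gamma\Sigma=a$. For this $t$, the likelihood ratio of the sample under $\Gamma$ against $\Sigma$ equals $\exp(ma-\frac{mt}2\ip{S-\Gamma,A})$. It has mean one, and Markov's inequality proves the first claim. By Lemma~\ref{lem:matrix}, $|\ip{\Gamma-\Sigma,A}|\le W(a)\norm{\Sigma^{1/2}A\Sigma^{1/2}}_F$. Applying this to $A$ and $-A$ gives \eqref{eq:dev}.
\end{IEEEproof}

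The CVCE rule minimises $F_j:=H(S,\Sigma_j)-H(S,\Sigma)$. For every $\Gamma\succ0$,
\begin{equation}\label{eq:F}
F_j=\D\Gamma{\Sigma_j}-\D\Gamma\Sigma+\tfrac12\ip{S-\Gamma,K_j-\Sigma^{-1}} .
\end{equation}
Take $\Gamma=\Sigma$ and $j=*$. By \eqref{eq:dev} and Lemma~\ref{lem:matrix}, with probability at least $1-e^{-x}$,
\begin{equation}\label{eq:oracle}
F_\cv\le F_*\le r+\tfrac12W(r)W(x/n).
\end{equation}

\subsection{Bounds for an arbitrary family}
\begin{IEEEproof}[Proof of Proposition~\ref{prop:cv}]
Let $\tau=x/n$ and $a=\alpha+\tau$. Apply Lemma~\ref{lem:tilt} to each $A=K_j-\Sigma^{-1}$, obtaining matrices $\Gamma^{(j)}$ with $\D{\Gamma^{(j)}}\Sigma\le a$. By \eqref{eq:F}, outside an event of probability at most $Me^{-na}=e^{-x}$, we have $\D{\Gamma^{(j)}}{\Sigma_j}\le F_j+a$ for all $j$. With \eqref{eq:oracle},
\[
\D{\Gamma^{(\cv)}}{\Sigma_\cv}\le b:=r+\alpha+\tau+\tfrac12W(r+\alpha)W(\tau)=\varphi\big(w(r+\alpha)w(\tau)\big).
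\]
Now \eqref{eq:fork} gives \eqref{eq:cv1}. By \eqref{eq:ident}, this bound can be rewritten as
\[
R_\cv-r\le\tfrac12W(r+\alpha)W(\tau)+\tfrac12U(\alpha+\tau)\big[V(\alpha+\tau)+W(\tau)+W(r+\alpha)w(\tau)\big].
\]
Let $\zeta=\sqrt{x/\nu}$, so that $\tau\le\zeta^2$ and $\tau/\alpha\le\zeta^2$. Lemma~\ref{lem:scalar} gives
\begin{gather*}
W(\tau)\le(\zeta+\zeta^2)W(\alpha),\qquad w(\tau)\le1+2\zeta+2\zeta^2,\\
V(\alpha+\tau)\le(1+\zeta^2)V(\alpha),\qquad U(\alpha+\tau)\le(1+\zeta^2)e^{2\tau}U(\alpha).
\end{gather*}
Since $W(\alpha)\le\min(U(\alpha),W(r+\alpha))$, the regret is at most $\Delta(\alpha,r+\alpha)$ times
\[
\zeta+\zeta^2+e^{2\tau}(1+\zeta^2)(1+3\zeta+3\zeta^2)\le e^{2\tau}(1+\zeta)^5 .
\]
This proves \eqref{eq:cv2}.

The regret is therefore stochastically dominated by the right-hand side of \eqref{eq:cv2} at $x=\xi+\log2$, where $\xi$ is standard exponential. For $n\ge3$ we have $e^{2x/n}\le1+(2x/n)e^{2x/3}$. Expanding the fifth power and using $\log2\le\nu\le n$ gives \eqref{eq:cv3}. For later use, the same domination gives, for $n\ge5$,
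\begin{equation}\label{eq:second}
\E[(R_\cv-r)^2]\le C\,\Delta(\alpha,r+\alpha)^2 .
\end{equation}
\end{IEEEproof}

\subsection{Bounds along a nested path}
\begin{IEEEproof}[Proof of Proposition~\ref{prop:nested}]
Here $C$ denotes absolute constants that do not depend on $C_0\ge1$.

\emph{Step 1: the path is one-dimensional.} Let $h_j=\frac12\log\det K_j$. For $j\le j'$, both $\Sigma_j$ and $\Sigma_{j'}$ agree with $S_{expl}+\lambda I$ on the support of $K_j$. Thus $\ip{\Sigma_{j'},K_j}=p$, and
\begin{equation}\label{eq:pyth}
\D{\Sigma_{j'}}{\Sigma_j}=h_{j'}-h_j .
\end{equation}
This is the only property of the candidates that we use. It is invariant under linear changes of variables, so we may assume $\Sigma=I$. Then $\norm{K_j}_2\le w(R_j)$.

Fix any $x>0$ and let $\sigma=\min(1,r+1/n)$. For each $j$, let $i\ge0$ be the integer with $2^i\le w(R_j)<2^{i+1}$. Put $y_j=4^i(h_j-h_*)/\sigma$ and $k=\lfloor y_j\rfloor$. We say that $j$ belongs to the cell $(i,k)$, and we give this cell the level
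\[
a_{ik}=\frac{x+1+i+2\log(1+|k|)}{n},\qquad\text{so that}\qquad\sum_{i\ge0,\,k\in\mathbb Z}e^{-na_{ik}}\le2e^{-x}.
\]
If $j\le j'$ lie in the same cell, then $h_{j'}-h_j\le1$. By \eqref{eq:pyth} and Lemma~\ref{lem:matrix},
\begin{equation}\label{eq:holder}
\norm{K_j-K_{j'}}_F\le\norm{K_{j'}}_2\,W(h_{j'}-h_j)\le8\sqrt{\sigma|y_j-y_{j'}|}.
\end{equation}

\emph{Step 2: chaining in a cell.} Fix a nonempty cell, with level $a$. For each $l\ge0$, cut $[k,k+1)$ into $2^l$ equal half-open intervals, and choose a representative index in each interval that contains some $y_j$. Let $\pi_l(j)$ be the representative of $j$, and let $j_0=\pi_0(j)$. By \eqref{eq:holder}, $K_{\pi_l(j)}=K_j$ for large $l$.

For $l\ge1$ there are at most $2^l$ increments $K_{\pi_l(j)}-K_{\pi_{l-1}(j)}$, each of Frobenius norm at most $8\sqrt{\sigma2^{1-l}}$. Apply \eqref{eq:dev} to each of them at level $(1+2l)a$, and note that $W((1+2l)a)\le(1+2l)W(a)$. Since $na\ge1$, the total failure probability is at most $e^{-na}\sum_{l\ge1}(2/e^2)^l\le e^{-na}$. Outside this event, summing over $l$ gives
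\[
\ip{I-S,K_j-K_{j_0}}\le C\sqrt\sigma\,W(a)\qquad\text{for all $j$ in the cell}.
\]
Let $\Gamma$ be given by Lemma~\ref{lem:tilt} for $A=K_{j_0}-I$ at level $a$. Then $\norm{\Gamma-I}_F\le W(a)$. So with probability at least $1-2e^{-na}$, for all $j$ in the cell,
\[
\ip{S-\Gamma,K_j-I}=\ip{S-\Gamma,K_{j_0}-I}+\ip{S-I,K_j-K_{j_0}}+\ip{I-\Gamma,K_j-K_{j_0}}\ge-C\sqrt\sigma\,W(a).
\]
With probability at least $1-5e^{-x}$, this holds in every cell and \eqref{eq:oracle} holds. We work on this event.

From now on, $(i,k)$, $a$ and $\Gamma$ refer to the cell of $\cv$. We have $x/n\le a$. Also $\sqrt\sigma\le\min(1,\sqrt r+\sqrt a)$, so $\sqrt\sigma\,W(a)\le2\sqrt{ra}+4a$. Thus \eqref{eq:F} gives, for an absolute $C_1\ge1$,
\begin{equation}\label{eq:b}
\D\Gamma\Sigma\le a,\qquad \D\Gamma{\Sigma_\cv}\le b:=r+C_1\big(a+W(r)W(a)\big).
\end{equation}
Note that $\max(a,r)\le b\le C(r+(1+r)a)$.

\emph{Step 3: the selected cell has a low level.} By \eqref{eq:fork}, $2^i\le w(R_\cv)\le w(b)/u(a)\le u(b)^{-2}$. A second use of \eqref{eq:fork}, with centre $\Sigma$, gives
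\[
w\big(\D{\Sigma_*}{\Sigma_\cv}\big)\le w(R_\cv)/u(r)\le u(b)^{-3}.
\]
By \eqref{eq:chain}, $\D\Gamma{\Sigma_*}\le\varphi(w(a)w(r))$. So \eqref{eq:fork}, with centre $\Gamma$, gives
\[
w\big(\D{\Sigma_\cv}{\Sigma_*}\big)\le w(a)w(r)/u(b)\le u(b)^{-3}.
\]
By \eqref{eq:pyth}, one of these two divergences equals $|h_\cv-h_*|$. Hence
\[
2\sqrt{|h_\cv-h_*|}\le u(b)^{-3}-1\le3V(b)u(b)^{-3}\le6\sqrt b\,e^{3+6b}.
\]
Insert this bound, $2^i\le e^{2+4b}$ and $|k|\le1+4^i|h_\cv-h_*|/\sigma$ in the definition of the level. With $z=na$, we obtain
\[
z\le x+C(1+b)+2\log(1+b/\sigma).
\]
Since $1/\sigma\le n$ and $r/\sigma\le1+r$, we have $b/\sigma\le C(1+r)(1+z)$. Therefore
\[
z\le x+C(1+r)+C\,\frac{1+r}{n}\,z+2\log(1+z).
\]
For $C_0$ large enough, the third term is at most $z/2$, and so $a\le C(1+r+x)/n$.

\emph{Step 4: conclusion.} By \eqref{eq:b}, \eqref{eq:fork} and \eqref{eq:ident}, $R_\cv\le b-a+\Delta(a,b)$. If $x\le n$, then $a\le C$ and $b\le C(r+a)$. So \eqref{eq:order} gives $R_\cv-r\le C(a+\sqrt a(\sqrt r+r))$, which proves \eqref{eq:nest1}. If $x>n$, then $R_\cv\le w(b)/u(a)\le Cne^{Cx/n}$. For $C_0$ large, this range contributes at most $C\int_n^\infty ne^{-x/2}dx\le C/n$ to the expectation. Integrating \eqref{eq:nest1} over the remaining range, and using $r\le n$, gives \eqref{eq:nest2}.
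\end{IEEEproof}

\subsection{Bounds for the calibrated algorithm}
Write $R(\Gamma)=\D\Sigma\Gamma$ and $E=\Gamma^{-1/2}\Sigma\Gamma^{-1/2}-I$. The \emph{gain} of a reference is $g=R(\Gamma)-R(\Gamma_*)$, where $\Gamma_*$ is the probe of the oracle. It is the expected growth of $\log\omega_*$ per observation. We call $j$ \emph{calibrated} if $\ip{E,Z}\le4s$ for all $Z\in\mathcal Z_j$. We need two lemmas: a reference with a small gain is good, and calibrated weights barely grow on average.

\begin{lemma}\label{lem:gain}
If $g<a$, then $R(\Gamma)+\D\Gamma{\Sigma_{k(\Gamma)}}\le r+\Delta(a,r)$.
\end{lemma}
\begin{IEEEproof}
For $\beta\in[0,1]$, let $\Gamma(\beta)=((1-\beta)\Gamma^{-1}+\beta K_*)^{-1}$ and $\rho(\beta)=R(\Gamma(\beta))$. The function $\rho$ is smooth and convex, and \eqref{eq:three} reads
\begin{equation}\label{eq:breg}
\rho(\beta')=\rho(\beta)+(\beta'-\beta)\rho'(\beta)+\D{\Gamma(\beta)}{\Gamma(\beta')} .
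\end{equation}
In particular, $d(\beta):=\D{\Gamma(\beta)}\Gamma=\rho(0)-\rho(\beta)+\beta\rho'(\beta)$ is nondecreasing. Let $\beta^\circ$ minimise $\rho$ on $[0,1]$, with value $\rho^\circ\in[0,r]$.

Suppose that $\beta^\circ>\beta_*$. Then $d(\beta_*)=a$ and $\rho'(\beta_*)\le0$, so $g=d(\beta_*)-\beta_*\rho'(\beta_*)\ge a$, which is excluded. If $\beta^\circ=\beta_*$, then $\rho(0)-\rho^\circ=g<a$. If $\beta^\circ<\beta_*$, then $\beta^\circ\rho'(\beta^\circ)=0$, so $\rho(0)-\rho^\circ=d(\beta^\circ)\le a$. In all cases, $R(\Gamma)\le\rho^\circ+a$.

By optimality, $(\beta'-\beta^\circ)\rho'(\beta^\circ)\ge0$ for all $\beta'\in[0,1]$. So \eqref{eq:breg} gives $\D{\Gamma(\beta^\circ)}\Gamma\le a$ and $\D{\Gamma(\beta^\circ)}{\Sigma_*}\le r-\rho^\circ$. By \eqref{eq:fork} and \eqref{eq:ident},
\[
\D\Gamma{\Sigma_{k(\Gamma)}}\le\D\Gamma{\Sigma_*}\le r-\rho^\circ-a+\Delta(a,r).
\]
Adding the two bounds proves the lemma.
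\end{IEEEproof}

\begin{lemma}\label{lem:cal}
Let $j$ be calibrated, and assume that $\gamma:=\norm{B_j}_F^2\big(16qs^2+\norm E_F^2/\sqrt q\big)\le\frac14$. Then, for $X\sim\N(0,\Sigma)$,
\[
\log\E\big[f_{\Gamma_j}(X)/f_\Gamma(X)\big]\le2s\norm{B_j}_F+\gamma/2 .
\]
\end{lemma}
\begin{IEEEproof}
Change variables so that $\Gamma=I$, $\Sigma=I+E$ and $\Gamma_j=I+B$, with $B=B_j$. Work in the basis $(v_i)$, in which $B$ is diagonal with entries $b_i$. Calibration gives $|E_{il}|\le4s$ for $i,l\le q$. For the other pairs, $|b_ib_l|\le\norm B_F^2/\sqrt q$. The complex eigenvalues $\mu_i$ of $EB$ are those of $\operatorname{sgn}(B)|B|^{1/2}E|B|^{1/2}$. By Schur's inequality,
\[
\sum_i|\mu_i|^2\le\sum_{i,l}|b_ib_l|E_{il}^2\le\gamma\le\tfrac14 .
\]
For $t\in[0,1]$, the symmetric matrix
\[
(I+tE)^{-1}+(I+B)^{-1}-I=(I+tE)^{-1}(I-tEB)(I+B)^{-1}
\]
is therefore invertible. It is positive definite at $t=0$, hence also at $t=1$. The Gaussian integral in the statement thus converges, and equals $\det(I-EB)^{-1/2}$. Since $|\log(1-\mu)+\mu|\le|\mu|^2$ for $|\mu|\le\frac12$, its logarithm is at most $\frac12(\ip{E,B}+\gamma)$. Finally, calibration gives $\ip{E,B}\le4s\norm B_F$.
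\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{prop:opt}]
Constants $C$ depend only on $\bar\alpha$. The exponent $c>0$ and the threshold $M_0$ may also depend on $\eps$. Note that $n\ge(\log M)/\bar\alpha$ is large when $M$ is. Let $r'$ be the smallest loss in the shortlist. Steps 1 to 4 prove that
\begin{equation}\label{eq:short}
\P\big(r'-r\le(1+C\eps)\Delta(\alpha,r)\big)\ge1-M^{-c}.
\end{equation}

\emph{Step 1: large oracle loss.} Suppose $r>\alpha/\eps$. By concavity of $W$, $\Delta(\alpha,r+\alpha)\le(1+\eps)\Delta(\alpha,r)$. The main part has at least $(1-3\eps)n$ observations. Apply \eqref{eq:cv2} to it with $x=\eps^2\log M$, and use \eqref{eq:scale}. This shows that the first member of the shortlist already gives \eqref{eq:short}. In Steps 2 to 4 we assume $r\le\alpha/\eps$.

\emph{Step 2: choice of parameters.} Apply \eqref{eq:cv2} to the pilot part with $x=\log M$, and use \eqref{eq:order}. With probability at least $1-2/M$, the first reference satisfies $R(\Gamma)\le L_0\alpha$, where $L_0$ depends only on $(\eps,\bar\alpha)$. By Lemma~\ref{lem:scalar}, we can choose $L\ge L_0$, depending only on $(\eps,\bar\alpha)$, such that
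\[
\max\big\{W(L_0\alpha),\ U(a),\ W(r+\Delta(a,r))\big\}\le\sqrt{L\alpha}.
\]
Choose $q$ large, then $\eta$ small, so that
\[
L\bar\alpha\big(16q\eta^2+L/\sqrt q\big)\le\min\big(\eps,1/(4\bar\alpha)\big),\qquad 4\eta\sqrt L\le\eps,\qquad \eta\sqrt{\bar\alpha}\le\tfrac12 .
\]
Put $Q=\lceil2L/\eta^2\rceil+1$. Since $s\le\frac12$ and all test directions have $\norm Z_F\le1$, every reference is positive definite. If $R(\Gamma)\le L_0\alpha$, Lemma~\ref{lem:matrix} gives $\norm E_F\le\sqrt{L\alpha}$ and $\norm{B_j}_F\le\sqrt{L\alpha}$. Lemma~\ref{lem:cal} then gives
\begin{equation}\label{eq:growth}
\E[f_{\Gamma_j}(X)/f_\Gamma(X)]\le e^{\eps\alpha}\qquad\text{for every calibrated }j .
\end{equation}

\emph{Step 3: one epoch.} Epoch $\ell$ consists of the rounds that use test block $\ell$. The reference is constant during an epoch. Condition on the pilot part and on all blocks, batches and draws used in earlier rounds, and assume that the current reference has $R(\Gamma)\le L_0\alpha$. The remaining batches and block $\ell$ are still independent samples from $\N(0,\Sigma)$.

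Consider the \emph{virtual run} that processes all remaining batches with this $\Gamma$ and accepts every round. It does not depend on block $\ell$. Its weights $\omega'$ and its draws agree with the actual ones throughout the epoch, including in the rejected round, if any. With conditional probability at least $1-M^{-c}$, the virtual run has the following four properties.
\begin{enumerate}
\item[(A)] $|\ip{\widehat E-E,Z}|\le s$ for every drawn $j$ and every $Z\in\mathcal Z_j$.
\item[(B)] In each round where the uncalibrated indices carry more than half of the weight $\omega'$, one of them is drawn.
\item[(C)] For each $t$, the total weight of the calibrated indices after $t$ rounds is at most $M^{\eps/Q}e^{\eps\alpha mt}$ times the total weight at the start of the epoch.
\item[(D)] For each $t$, the increase of $\log\omega_*$ over the first $t$ rounds is at least $mtg-(\eps/Q)\log M$.
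\end{enumerate}
Indeed, (B) fails with probability at most $T2^{-N}$. The set of calibrated indices is fixed under the conditioning. So by \eqref{eq:growth} and Markov's inequality, (C) fails with probability at most $TM^{-\eps/Q}$.

For (A) and (D), let $\theta>0$ be a small constant and put $\kappa=1+\sqrt{L\bar\alpha}\ge\norm{I+E}_2$. There are at most $2TN(q^2+2)$ directions in (A). They are independent of block $\ell$, whose size is at least $\eps n/(2Q)$. By \eqref{eq:dev}, each of them satisfies
\[
|\ip{\widehat E-E,Z}|\le\kappa\,W(2Q\theta\alpha/\eps)
\]
outside an event of probability at most $2M^{-\theta}$. The right-hand side is at most $s$ if $\theta$ is small in terms of $(\eps,\bar\alpha)$.

The increase in (D) equals $mt\,(g-\frac12\ip{S_t-\Sigma,\Gamma_*^{-1}-\Gamma^{-1}})$, where $S_t$ is the empirical covariance of the $t$ batches. Lemma~\ref{lem:matrix} gives $\norm{\Sigma^{1/2}(\Gamma_*^{-1}-\Gamma^{-1})\Sigma^{1/2}}_F\le\kappa U(a)$. By \eqref{eq:dev}, outside an event of probability at most $M^{-\theta}$, the increase falls short of $mtg$ by at most
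\[
\kappa\,U(a)\,mt\,W\Big(\frac{\theta\log M}{mt}\Big)\le\kappa\sqrt{L\alpha}\;n\,W(\theta\alpha).
\]
Here we used the concavity of $W$ and $mt\le n$. For small $\theta$, this is at most $(\eps/Q)\log M$. A union bound over $O(\log M)$ events proves the claim.

\emph{Step 4: some reference has a small gain.} Under (A), a rejection uses a direction with $\ip{E,Z}\ge2s$. By \eqref{eq:three} and \eqref{eq:int}, it changes $R(\Gamma)$ by
\[
-\tfrac s2\ip{E,Z}+\tr\varphi(I-sZ)\le-s^2+\tfrac12s^2=-\tfrac12\eta^2\alpha .
\]
The condition $R(\Gamma)\le L_0\alpha$ thus passes to the next epoch. By induction over the at most $Q$ epochs, with probability at least $1-M^{-c}$ it holds together with (A)--(D) in all of them. We work on this event. Since $R(\Gamma)\ge0$, there are at most $2L/\eta^2\le Q-1$ rejections. So all $T$ rounds are played, and at least $(1-\eps)T$ are accepted.

Let epoch $\ell$ have $t_\ell$ accepted rounds and gain $g_\ell$. Suppose $t_\ell\ge1$. By (A), all indices drawn in the last accepted round are calibrated. By (B), calibrated indices then carry at least half of the weight. By (C), the epoch multiplies the total weight by at most $2M^{\eps/Q}e^{\eps\alpha mt_\ell}$. The initial total weight is $M$. Combining this with (D), the final weights satisfy
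\[
m\sum_\ell t_\ell g_\ell-\eps\log M\le\log\omega_*\le\log\sum_j\omega_j\le(1+2\eps)\log M+Q\log2 .
\]
For large $M$, it follows that $m\sum_\ell t_\ell g_\ell\le(1+4\eps)\log M$, while $m\sum_\ell t_\ell\ge(1-5\eps)n$. Since $(1-5\eps)(1+20\eps)\ge1+5\eps$, some epoch has $t_\ell\ge1$ and $g_\ell<a$.

The nearest candidate $k$ of that epoch is in the shortlist. By Lemmas~\ref{lem:gain} and~\ref{lem:matrix}, $\norm A_F\le\sqrt{L\alpha}$. Acceptance and (A) give $\ip{E,A}\le4s\norm A_F\le\eps\alpha$. Hence, by \eqref{eq:three} and Lemma~\ref{lem:gain},
\[
R_k=R(\Gamma)+\D\Gamma{\Sigma_k}+\tfrac12\ip{E,A}\le r+\Delta(a,r)+\eps\alpha .
\]
With \eqref{eq:scale} and $\Delta(\alpha,r)\ge2\alpha$, this proves \eqref{eq:short}.

\emph{Step 5: expectation and final choice.} Now let $r$ be arbitrary. For $y\ge0$, subadditivity of $W$ gives
\begin{equation}\label{eq:shift}
\Delta(\alpha,r+y+\alpha)\le\Delta(\alpha,r)+\tfrac12U(\alpha)W(y+\alpha)\le C\big(\Delta(\alpha,r)+y\big).
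\end{equation}
The difference $r'-r$ never exceeds the regret of CVCE on the main part. By \eqref{eq:second}, \eqref{eq:scale} and \eqref{eq:shift}, $\E[(r'-r)^2]\le C\Delta(\alpha,r)^2$. By Cauchy--Schwarz, the failure event in \eqref{eq:short} contributes at most $CM^{-c/2}\Delta(\alpha,r)$ to $\E[r'-r]$. Thus $\E[r'-r]\le(1+C\eps)\Delta(\alpha,r)$.

The shortlist is independent of the final part. It has at most $Q+1\le M':=M^{\eps^3/2}$ members, and $(\log M')/n_0\le\eps^2\alpha$. Apply Proposition~\ref{prop:cv} conditionally, with the bound $M'$ and $x=\log M'$. Both with probability at least $1-2/M'$ and in conditional expectation,
\[
R_{\hat\jmath}-r'\le C\Delta(\eps^2\alpha,r'+\alpha)\le C\eps\,\Delta(\alpha,r'+\alpha)\le C\eps\big(\Delta(\alpha,r)+r'-r\big),
\]
by \eqref{eq:scale} and \eqref{eq:shift}. Adding the bounds on $r'-r$ completes the proof.
\end{IEEEproof}

\subsection{Lower bounds with graph constrained candidates}
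\begin{IEEEproof}[Proof of Proposition~\ref{prop:lower}]
\emph{The graphs.} Take $p=Md$ vertices in $M$ blocks of size $d$, where $d$ will tend to infinity with everything else fixed. Let $\G_j$ be the clique on block $j$, all other vertices being isolated. Let $v_j$ be the normalised indicator vector of block $j$, and let $P_j$ be the projector onto its orthogonal complement within the block.

Given $L_j\ge1$, put $\mu_j=(d-1/L_j)/(d-1)$. The block diagonal matrix $\Omega=\sum_j(L_j^{-1}v_jv_j^T+\mu_jP_j)$ is positive definite with unit diagonal. Take $S_{expl}=\kappa\Omega-\lambda I$, with $\kappa$ large enough that $S_{expl}\succ0$. The true covariances below are also multiplied by $\kappa$, so by scale invariance we may compute with $\kappa=1$. The MLE of $\G_j$ equals $\Omega$ on block $j$ and the identity elsewhere:
\[
K_j=I+(L_j-1)v_jv_j^T+(\mu_j^{-1}-1)P_j .
\]
Both $(\mu_j-1)P_j$ and $(\mu_j^{-1}-1)P_j$ have Frobenius norm at most $(d-1)^{-1/2}$.

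We use one standard computation. For $n$ observations from $\N(0,B)$, the log-likelihood ratio of $B$ against $I$ has mean $n\D BI$ and variance $\frac n2\norm{B-I}_F^2$.

\emph{Proof of (a).} Take all $L_j$ equal to $L=w(r)/u(a)$. Let $\P_j$ be the law of the sample under
\[
\Sigma^{(j)}=I-V(a)v_jv_j^T+(\mu_j-1)P_j ,
\]
and let $\P_0$ be its law under $I$. Under $\P_j$, candidate $j$ has loss $\varphi(u(a)L)=r$. Every other candidate has loss at least $a+\varphi(L)=r+\Delta(a,r)$. Under $\P_j$, the variable $\Lambda_j=\log(d\P_j/d\P_0)$ has mean $(1-\eps)\log M+O(n/d)$ and variance at most $2\log M+O(n/d)$. For any rule $\hat\jmath$ and $d$ large, Chebyshev's inequality gives
\[
\P_j(\hat\jmath=j)\le M^{1-\eps/2}\,\P_0(\hat\jmath=j)+\P_j\big(\Lambda_j>(1-\tfrac\eps2)\log M\big)\le M^{1-\eps/2}\,\P_0(\hat\jmath=j)+\frac{9}{\eps^2\log M}.
\]
Some $j$ has $\P_0(\hat\jmath=j)\le1/M$. Since $M^{-\eps/2}\le2/(\eps\log M)$, this proves (a).

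\emph{Proof of (b).} Take $L_1=w(r)$, and $L_j=L:=w(r+a)/u(a)$ for $j\ge2$. Let $\Sigma=I+(\mu_1-1)P_1$. Then $R_1=r$, and $R_j\ge\varphi(L)=r+\Delta(a,r+a)$ for $j\ge2$. It suffices to show that $\P(\cv=1)\le\delta$. By enlarging $C$, we may assume that $\eps^2\log M$ is large.

The variables $Y_j=v_j^TSv_j$ are independent with law $\chi_n^2/n$. By \eqref{eq:F} with $\Gamma=\Sigma$ and by \eqref{eq:dev}, as $d\to\infty$,
\[
F_j=\widetilde F_j+o_\P(1),\qquad \widetilde F_j:=\varphi(L_j)+\tfrac12(L_j-1)(Y_j-1).
\]
By \eqref{eq:ident}, $\widetilde F_j=r+\frac12(L-1)(Y_j-u(a))$ for $j\ge2$.

Let $a'=(1-\eps/2)\alpha$ and $\gamma=u(a)-u(a')$. Since $|u'|=2u/V\ge u(\bar\alpha)/\sqrt\alpha$ on $(0,\alpha]$, we have $n\gamma^2\ge u(\bar\alpha)^2\eps^2(\log M)/4$. Consider $n$ scalar Gaussian observations of variance $u(a')$. By Chebyshev's inequality, with probability at least $\frac12$, their mean square is at most $u(a')+\gamma/2$ and their log-likelihood ratio against variance $1$ is at most $(1-\eps/4)\log M$. A change of measure gives
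\[
\P\big(Y_j\le u(a)-\gamma/2\big)\ge\tfrac12M^{-1+\eps/4}.
\]
So, outside an event of probability at most $\exp(-M^{\eps/4}/4)\le16/(\eps\log M)$, some $j\ge2$ has $\widetilde F_j\le r-(L-1)\gamma/4$.

On the other hand, $Y_1\ge1-\gamma/4$ outside an event of probability at most $32/(n\gamma^2)$. Since $L_1\le L$, we then have $\widetilde F_1\ge r-(L-1)\gamma/8$. The gap $(L-1)\gamma/8$ is positive and does not depend on $d$. Taking $d$ large proves (b).
\end{IEEEproof}

\end{document}
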